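# Approximating the Smallest Stable Matching with Ties of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When preference lists are incomplete and contain ties, the size of a stable matching depends on how the ties are broken. We ask how well the worst outcome, a stable matching of minimum cardinality, can be approximated when ties have size at most $L$. We give a combinatorial $(2-1/L)$-approximation algorithm. If only one side has ties, we obtain the ratio $1/(1-(1-1/L)^L)$, which is below $e/(e-1)$. Both ratios equal the integrality gaps of the natural LP relaxation. Assuming the Unique Games Conjecture, it is NP-hard to improve either of them by a constant, for every fixed $L\ge2$.

## 1 Introduction

An instance of the stable matching problem consists of a simple bipartite graph $G=(A\cup B,E)$, whose nodes are called *men* and *women*, and a ranking by each node of its neighbours. A ranking is a sequence of *ties*, which are sets of equally good neighbours. An edge *blocks* a matching if each of its ends is unmatched or strictly prefers the other end to its partner. A matching is *stable* if no edge blocks it. One can be found by breaking the ties and running the algorithm of Gale and Shapley [5].

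With strict preferences all stable matchings have the same size [6]. With ties their sizes may differ by a factor of two, and it is NP-hard to find a largest or a smallest one [14]. The largest has been studied extensively. It can be approximated within $3/2$ [15]. For ties of size at most $L$, Koenemann, Pashkovich and Tofigzade [12] achieve $(3L-2)/(2L-1)$. Lam and Plaxton [13] achieve $1+(1-1/L)^L$ if, in addition, one side has strict preferences.

The size of the smallest stable matching is the number of matches that a market guarantees however its ties are resolved. Much less is known about it. Halldórsson et al. [7] proved that it is NP-hard to approximate within some constant, and gave a guarantee that is useful when few lists contain ties. If every list is a single tie, the problem becomes minimum maximal matching in a bipartite graph. There the factor $2$ is optimal under strengthened forms of the Unique Games Conjecture (UGC) [4], but those instances have long ties. To our knowledge, no constant ratio below $2$ was known for ties of bounded size or for one-sided ties.

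Our question comes from the algorithm of [12]. It builds a multigraph $G'$ of maximum degree at most $L$, in which every matching that covers the nodes of degree $L$ is stable. By König's edge-colouring theorem, $G'$ is a union of $L$ stable matchings. It is used to show that no stable matching is much larger than the output. *Can $L$ stable matchings also certify that no stable matching is much smaller?*

There is a natural candidate for such a certificate. In a graph of maximum degree $L$, every maximal matching contains at least a $1/(2L-1)$ fraction of the edges. One might hope that every stable matching of $G$ has at least $|E(G')|/(2L-1)$ edges. This is false for the multigraph of [12]. On a path with three edges, with everybody indifferent and $L=2$, it can contain each outer edge twice, while the middle edge alone is stable. We show that a different union of $L$ stable matchings always has the desired property.

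### 1.1 Our Contribution

Throughout, $L\ge2$, $\gamma:=1-1/L$, and $\mathsf{OPT}$ is a stable matching of *minimum* cardinality. We say that an edge $f$ *covers* an edge $e$ if $f=e$, or if they share a node that weakly prefers $f$ to $e$. A matching is stable exactly when its edges cover all of $E$. Hence the optimal value $\mathsf{LP}$ of the following relaxation is at most $|\mathsf{OPT}|$:

$$
\min\sum_{e\in E}x_e\quad\text{s.t.}\quad \sum_{e\ni v}x_e\le1\ \ (v\in A\cup B),\qquad \sum_{f\text{ covers }e}x_f\ge1\ \ (e\in E),\qquad x\ge0 .
$$

**Theorem 1.** *Given an instance with ties of size at most $L$, one can find in time $O(L|E|)$ stable matchings $M_1,\dots,M_L$ with*
$$|M_1|+\dots+|M_L|\le(2L-1)\,\mathsf{LP}.$$
*In particular, the smallest of them has at most $(2-1/L)\,|\mathsf{OPT}|$ edges.*

**Theorem 2.** *Given an instance in which men have strict preferences and women have ties of size at most $L$, one can find in polynomial time a stable matching $M$ with*
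$$|M|\le\frac{\mathsf{LP}}{1-\gamma^L}\le\frac e{e-1}\,|\mathsf{OPT}| .$$

In both theorems $L$ may be part of the input. Section 3.4 shows that $2-1/L$ and $1/(1-\gamma^L)$ are the exact integrality gaps.

**Theorem 3.** *Assume the UGC, and fix $L\ge 2$ and $\varepsilon>0$. For ties of size at most $L$, it is NP-hard to approximate $|\mathsf{OPT}|$ within $2-1/L-\varepsilon$. If, in addition, men have strict preferences, it is NP-hard to approximate $|\mathsf{OPT}|$ within $1/(1-\gamma^L)-\varepsilon$. Both statements hold even if every list is strict apart from its first tie.*

Under the UGC, the threshold for one-sided ties of unrestricted size is therefore $e/(e-1)$. A proof of the UGC has recently been announced [16]; we keep it as an explicit hypothesis. Note that in both settings our ratio is $1/(2-\rho)$, where $\rho$ is the maximization ratio of [12] or [13].

For Theorem 1 we run the Gale–Shapley algorithm on several tie-breakings, as Halldórsson et al. [8] did for the maximization problem. The new point is to coordinate the tie-breakings by an edge colouring. For Theorem 2 we use a form of the proposal process of Lam and Plaxton [13], whose LP-guided priorities go back to Iwama, Miyazaki and Yanagisawa [9]. Our contribution there is a charging scheme that bounds the output from above.

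Theorem 3 follows the long-code approach of Khot and Regev [11], which Dudycz, Lewandowski and Marcinkowski [3] adapted to minimum maximal matching. In a bipartite instance this approach meets an obstacle: the unmatched men and the unmatched women may lie in distant parts of the unique game, where they impose no constraint on each other. This is the kind of difficulty that the stronger conjectures in [3,4] rule out. We overcome it with preferences. Edges are ranked by a distance scale, and Lemma 8 shows that a stable matching cannot keep the two groups apart at most scales.

## 2 Algorithms for Ties of Size up to $L$

We write $a>_b a'$, $a\simeq_b a'$ and $a\ge_b a'$ for strict preference, indifference and weak preference of $b$, and likewise for men. The set of neighbours of $v$ is $N(v)$, and its partner in a matching $M$ is $M(v)$. A tie may have size one. We assume that $G$ has no isolated nodes.

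### 2.1 How two-sided ties are broken

**Stage 1.** Form the *tie graph*, which has one node for each tie of each list. Every $(a,b)\in E$ joins the tie of $a$ containing $b$ to the tie of $b$ containing $a$. This graph is bipartite and has maximum degree at most $L$. By König's theorem we can colour $E$ with colours $1,\dots,L$ so that no colour occurs twice in a tie.

**Stage 2.** For $i=1,\dots,L$, break every tie so that its edge of colour $i$, if there is one, comes first. Let $M_i$ be the Gale–Shapley matching of the resulting strict instance. Output a smallest $M_i$.

### 2.2 How men propose when ties are one-sided

Suppose that men have strict preferences, and let $x$ be an optimal LP solution. For $(a,b)\in E$, put
$$g(a,b):=\sum_{b'>_a b}x_{ab'} .$$
Let $W$ consist of $0$ and all sums of $x$ over initial segments of men's lists. Then $|W|\le|E|+1$.

The algorithm maintains a matching $M$. Each man $a$ has a *priority* $w_a\in W$, and has proposed to an initial segment $P(a)$ of his list. His *reach* is $r(a):=\sum_{b\in P(a)}x_{ab}$. Initially $M$ and all sets $P(a)$ are empty, and all priorities are $0$.

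A woman $b$ finds $a$ *at least as desirable* as $a'$ if $a>_b a'$, or if $a\simeq_b a'$ and $w_a\ge w_{a'}$. For distinct men we draw an arc $a\to a'$ if $a'$ is matched to a woman $b\in P(a)$, with $a\simeq_b a'$ and $w_a=w_{a'}$.

While some unmatched man $a_0$ has $P(a_0)\ne N(a_0)$, let $Z$ be the set of men reachable from $a_0$, including $a_0$, and perform one of the following steps.

**Promotion step.** If $w_a<r(a)$ for all $a\in Z$, raise the common priority of the men in $Z$ to the next element of $W$.

**Proposal step.** Otherwise choose $a\in Z$ with $w_a=r(a)$ and a simple path from $a_0$ to $a$. Give each man on the path other than $a$ the partner of his successor, so that $a$ is unmatched. If $P(a)\neq N(a)$, add the next woman $b$ on his list to $P(a)$. She accepts $a$ if she is unmatched. Otherwise she keeps the more desirable of $a$ and $M(b)$, retaining $M(b)$ in case of equality.

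When the loop ends, output $M$.

### 2.3 Stability of the output matchings

**Lemma 1.** *The matchings $M_i$ of Section 2.1 are stable. If an edge $f$ has colour $i$, then $f\in M_i$ or some end of $f$ strictly prefers its edge in $M_i$ to $f$.*

*Proof.* Let $f\notin M_i$. Some end $v$ of $f$ ranks its edge in $M_i$ above $f$ in the $i$th strict instance. So $v$ weakly prefers that edge in the original instance, and $f$ does not block. If $f$ has colour $i$, then it was placed first in its tie, and the original preference is strict. ∎

**Lemma 2.** *The algorithm of Section 2.2 maintains the following for every man $a$, and its output is stable.*

1. *$w_a\le r(a)$, and $g(a,b)\le w_a$ for all $b\in P(a)$.*
2. *If $a$ is matched, then $M(a)\in P(a)$.*
3. *Every $b\in P(a)$ is matched and finds $M(b)$ at least as desirable as $a$.*

*Proof.* All three statements hold initially.

A promotion step preserves (1) because $r(a)\in W$, and does not affect (2). It could violate (3) only for $a\in Z$ and $b\in P(a)$ with $M(b)\simeq_b a$ and $M(b)\notin Z$. Since there is no arc $a\to M(b)$, we have $w_{M(b)}>w_a$ before the step. Hence $w_{M(b)}\ge w_a$ after it.

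In a proposal step, the shift along the path gives each affected woman an equally desirable partner who has proposed to her. If $a$ then proposes to $b$, the value $g(a,b)$ equals his previous reach, which is $w_a$. The choice made by $b$ preserves (2) and (3).

At termination, suppose that $a$ is unmatched or strictly prefers a neighbour $b$ to $M(a)$. In the first case all his neighbours lie in $P(a)$, and in the second $b\in P(a)$ by (2). By (3), no such edge blocks $M$. ∎

### 2.4 Running time

The colouring in Section 2.1 takes time $O(|E|\log L)$ [1], and each of the $L$ Gale–Shapley runs takes time $O(|E|)$.

In Section 2.2 there are at most $|A||W|$ promotion steps. At most $|E|$ proposal steps enlarge a set $P(a)$. Every other proposal step unmatches a man with $P(a)=N(a)$. He is never matched again, since he cannot be chosen as $a_0$ and no arc enters an unmatched man. Thus there are at most $|A|$ such steps, and the running time is polynomial.

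## 3 Tight Analysis

Both analyses compare the output with an optimal LP solution $x$. For two-sided ties we count how often a variable occurs in the constraints of the matched edges. For one-sided ties we divide each $x_f$ between the ends of $f$, so that every matched pair receives at least $1-\gamma^L$.

### 3.1 Cost for two-sided ties

For $f\in E$, let $\mathsf{cost}_i(f)$ be the number of edges of $M_i$ that $f$ covers.

**Lemma 3.** *Every edge $f$ satisfies $\sum_{i=1}^L\mathsf{cost}_i(f)\le2L-1$.*

*Proof.* Each term is at most $2$, because $M_i$ is a matching. Let $i$ be the colour of $f$. If $f\in M_i$, then $f$ covers no other edge of $M_i$. Otherwise, by Lemma 1, $f$ does not cover the edge of $M_i$ at one of its two ends. In both cases $\mathsf{cost}_i(f)\le1$. ∎

### 3.2 Cost for one-sided ties

All quantities refer to the end of the algorithm of Section 2.2. For $w,y,\tau\in[0,1]$, define
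$$
\rho_w(y):=\frac1L\sum_{j\ge0:\ \gamma^jy>1-w}\gamma^j,\qquad
D_w(\tau):=\int_0^\tau\rho_w(y)\,dy=\frac1L\sum_{j\ge0}\max\{\gamma^j\tau+w-1,\,0\}.
$$
The value $\rho_w(y)$ lies in $[0,1]$, is nondecreasing in both $w$ and $y$, and is zero for $y\le1-w$.

An edge $f=(a,b)$ gives the charge
$$c(f):=\int_{1-g(f)-x_f}^{1-g(f)}\rho_{w_a}(y)\,dy$$
to $a$, and the charge $x_f-c(f)$ to $b$. Both are nonnegative. Let $\mathsf{cost}(v)$ be the total charge received by a node $v$. These costs sum to $\mathsf{LP}$.

**Lemma 4.** *If $(a,b)\in M$, then $\mathsf{cost}(a)\ge w_a-\gamma^L$ and $\mathsf{cost}(b)\ge1-w_a$.*

*Proof.* Write $w=w_a$. The integration intervals of the edges at $a$ tile $[1-\sum_{f\ni a}x_f,\,1]$. This interval contains $[1-w,1]$, since $w\le r(a)$. Therefore
$$\mathsf{cost}(a)=D_w(1)\ge\frac1L\sum_{j=0}^{L-1}(\gamma^j+w-1)=w-\gamma^L .$$

Now put $\tau:=\sum_{a'\ge_b a}x_{a'b}\le1$. Since men have strict preferences, the LP constraint of an edge $(a',b)$ with $a'\simeq_b a$ reads
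$$1-g(a',b)\le\tau. \tag{1}$$
Taking $a'=a$ and using Lemma 2(1), we get $\tau\ge1-w$.

Consider an edge $f=(a',b)$ with $a'\ge_b a$ and $c(f)>0$. Positivity implies $g(f)<w_{a'}\le r(a')$, so $b\in P(a')$. By Lemma 2(3), $a'\simeq_b a$ and $w_{a'}\le w$. Hence there are at most $L$ such edges. By (1) and the monotonicity of $\rho$, each of them satisfies
$$c(f)\le\chi(x_f),\qquad\text{where }\chi(y):=D_w(\tau)-D_w(\tau-y).$$

The function $\chi$ is concave and nondecreasing on $[0,\tau]$, and $\chi(0)=0$. The values $x_f$ of these edges sum to at most $\tau$. By Jensen's inequality, their charges $c(f)$ sum to at most
$$L\chi(\tau/L)=L\bigl(D_w(\tau)-D_w(\gamma\tau)\bigr)=\tau+w-1,$$
where the series telescopes and we use $\tau\ge1-w$. So the edges $(a',b)$ with $a'\ge_b a$ give $b$ at least $\tau-(\tau+w-1)=1-w$. ∎

### 3.3 The approximation ratios

*Proof of Theorem 1.* Adding the LP constraints of the edges of $M_i$ gives $|M_i|\le\sum_f\mathsf{cost}_i(f)\,x_f$. Sum over $i$ and apply Lemma 3. ∎

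*Proof of Theorem 2.* Costs are nonnegative, so Lemma 4 gives $\mathsf{LP}\ge(1-\gamma^L)|M|$. Moreover, $\gamma^L<1/e$. ∎

### 3.4 Tightness of the analysis

The following examples are close relatives of the gap instances for the maximization problem [9]. Both use the graph $K_{L,L}$, in which every stable matching has $L$ edges.

**Example 1.** Let everybody be indifferent. Every edge is covered by $2L-1$ edges, so $x\equiv1/(2L-1)$ is feasible. Its value is $L/(2-1/L)$.

**Example 2.** Let every man rank the women in the order $b_1,\dots,b_L$, and let every woman be indifferent. Put $x_{ab_j}=\gamma^{j-1}/L$. The degree constraints hold, and the edges covering $(a,b_j)$ have total value $(1-\gamma^{j-1})+\gamma^{j-1}=1$. The value of $x$ is $L(1-\gamma^L)$.

Together with Theorems 1 and 2, these examples determine both integrality gaps.

## 4 Hardness of Approximation

A *unique game* is a biregular bipartite multigraph on $U\cup V$, with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge. A labelling $\lambda:U\cup V\to[R]$ *satisfies* $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the game is the largest fraction of edges that a labelling satisfies.

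We use the UGC [10] in its customary biregular form: for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.

### 4.1 Gadgets

**Definition 1.** A *gadget* is an instance $H$ with $h$ men and $h$ women, together with stable matchings $F_1,\dots,F_k$ of $H$ and positive integers $p,q$ with $p+q<k$. Every man must be unmatched in at most $p$ of these matchings, and every woman in at most $q$. The *density* of the gadget is $\theta:=\frac1{kh}\sum_j|F_j|$.

**Lemma 5.** *Assume the UGC. Fix a gadget $H$ of density $\theta$, and fix $\varepsilon>0$. For instances with $n$ men and $n$ women, it is NP-hard to distinguish $|\mathsf{OPT}|\le(\theta+\varepsilon)n$ from $|\mathsf{OPT}|\ge(1-\varepsilon)n$. This holds for instances obtained from disjoint copies of $H$ by appending strictly ranked neighbours to the lists.*

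We derive Theorem 3 first, and prove Lemma 5 in the rest of the section.

*Proof of Theorem 3.* It suffices to give gadgets with the required ties and with densities $L/(2L-1)$ and $1-\gamma^L$.

*Two-sided ties.* Let $k=2L-1$. Take one man and one woman for each $(L-1)$-subset of $[k]$, and join a man to a woman if their sets are disjoint. Every node has $L$ neighbours and is indifferent among them.

Let $F_j$ consist of the edges whose two sets partition $[k]\setminus\{j\}$. This matching leaves unmatched exactly the nodes whose sets contain $j$. No two of these are adjacent, so $F_j$ is stable. We have $p=q=L-1$ and $\theta=L/(2L-1)$.

*One-sided ties.* The men are the $L^L$ points of $[L]^L$, and the women are its $L^L$ axis-parallel lines. A man ranks the lines through him by direction, in the order $1,\dots,L$. A woman is indifferent among her $L$ points.

For $c\in[L]^L$, let $F_c$ assign a point $y$ to his line in the first direction $i$ with $y_i=c_i$, if such an $i$ exists. A line in direction $i$ receives exactly one point if each of its first $i-1$ coordinates differs from that of $c$. Otherwise it receives none, and all its points are assigned to lines they prefer. Thus $F_c$ is a stable matching.

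Here $k=L^L$. A man is unmatched in $p=\gamma^Lk$ of the matchings, and a woman in at most $q=(1-\gamma^{L-1})k$. Hence $p+q<k$ and $\theta=1-\gamma^L$. ∎

### 4.2 The reduction

Let $m$ be a constant to be chosen later. A *bundle* $\omega$ consists of a vertex $u\in U$ and, for each *scale* $s=1,\dots,m$, a walk of $2\cdot4^s$ edges starting at $u$. The $s$th walk ends at a vertex $v_s=v_s(\omega)\in U$. Let $\pi_{\omega,s}$ be the composition of the permutations along this walk, where $\pi_e^{-1}$ is used when $e$ is traversed from $V$ to $U$.

By biregularity, a uniformly random bundle consists of a uniform $u$ and $m$ independent random walks from $u$. Expectations below are over such a bundle.

**Nodes.** The *cloud* of $\omega$ consists of one copy $H_{\omega,z}$ of $H$ for every $z\in[k]^R$. For each node $y$ of $H$, fix a set $S_y\subseteq[k]$ that contains every $j$ for which $y$ is unmatched in $F_j$. We choose $|S_y|=p$ for men and $|S_y|=q$ for women. The copy of $y$ in $H_{\omega,z}$ has the *signature* $\{\ell\in[R]:z_\ell\in S_y\}$.

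**Edges.** The edges of the copies of $H$ have *level* $0$. Consider a man in cloud $\omega$ with signature $\sigma$, and a woman in cloud $\omega'$ with signature $\sigma'$, where possibly $\omega=\omega'$. They *conflict at scale $s$* if
$$v_s(\omega)=v_s(\omega')\qquad\text{and}\qquad\pi_{\omega,s}(\sigma)\cap\pi_{\omega',s}(\sigma')=\varnothing .$$
If they conflict at some scale and are not joined at level $0$, we add an edge between them. Its level is the least scale at which they conflict.

**Preferences.** Fix a linear order of the added edges in which lower levels come first. Each node appends its added edges to its list in this order.

The instance has polynomial size, since $H$, $m$ and $R$ are constants. Let $n$ be its number of men, which is also its number of women.

### 4.3 Games of large value

**Lemma 6.** *If the game has value at least $1-\eta$, then $|\mathsf{OPT}|\le(\theta+6\cdot4^m\eta)\,n$.*

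*Proof.* Let $\lambda$ be an optimal labelling. In $H_{\omega,z}$ take the matching $F_j$ with $j=z_{\lambda(u)}$, where $u$ is the start of $\omega$. This gives $\theta n$ edges in total. Then scan the added edges in order, and take each edge whose ends are both still unmatched.

The result is stable. No edge of level $0$ blocks it, because each $F_j$ is stable in $H$. An added edge that was not taken has an end that is matched by a better edge.

Call a bundle *good* if $\lambda$ satisfies all edges of its walks. The walks have fewer than $3\cdot4^m$ steps in total, and each step of a random bundle is a uniform edge. Hence at most $6\cdot4^m\eta n$ nodes lie in clouds that are not good.

Consider a node of a good cloud $\omega$ that is not matched at level $0$. Its signature $\sigma$ contains $\lambda(u)$, so $\pi_{\omega,s}(\sigma)$ contains $\lambda(v_s)$ for every $s$. Two such nodes never conflict. Therefore every edge taken in the scan has an end in a cloud that is not good. ∎

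### 4.4 Games of small value

Let $\mu_p$ be the distribution on subsets of $[R]$ that includes each element independently with probability $p/k$. Define $\mu_q$ likewise. These are the distributions of the signatures of a random man and of a random woman in a cloud.

**Lemma 7.** *For every $\delta>0$ there is an integer $t$, independent of $R$, with the following property. To each family $\mathcal A$ of subsets of $[R]$ one can assign sets $J_p(\mathcal A),J_q(\mathcal A)\subseteq[R]$ of size at most $t$, in a way that commutes with permutations of $[R]$. If $\mu_p(\mathcal A)\ge\delta$, $\mu_q(\mathcal B)\ge\delta$, and every member of $\mathcal A$ meets every member of $\mathcal B$, then $J_p(\mathcal A)\cap J_q(\mathcal B)\ne\varnothing$.*

*Proof.* We use the following case of a theorem of Dinur, Mossel and Regev [2, Theorem 3.1]. Let $Q$ be a symmetric, irreducible, aperiodic Markov chain on $[k]$. For every $\delta>0$ there are $\xi>0$ and $\kappa$, independent of $R$, such that the following holds. If $f,f':[k]^R\to[0,1]$ have means at least $\delta$ and $\langle f,Q^{\otimes R}f'\rangle=0$, then some coordinate $\ell$ has low-degree influences $I_\ell^{\le\kappa}(f)\ge\xi$ and $I_\ell^{\le\kappa}(f')\ge\xi$. These influences are nonnegative, respect permutations of the coordinates, and satisfy $\sum_\ell I_\ell^{\le\kappa}(f)\le\kappa$.

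Let $Q_{ik}=Q_{ki}=1/k$ for all $i$, let $Q_{ii}=1-1/k$ for $i<k$, and let all other entries be zero. Choose disjoint sets $S,S'\subseteq[k-1]$ of sizes $p$ and $q$. Let $f(z)$ indicate that $\{\ell:z_\ell\in S\}\in\mathcal A$, and let $f'(z)$ indicate that $\{\ell:z_\ell\in S'\}\in\mathcal B$. Their means are $\mu_p(\mathcal A)$ and $\mu_q(\mathcal B)$.

Define $J_p(\mathcal A)$ and $J_q(\mathcal B)$ as the sets of coordinates with low-degree influence at least $\xi$ on $f$ and on $f'$, and put $t=\lceil\kappa/\xi\rceil$. The chain $Q$ has no transition from $S$ to $S'$. So if all members of $\mathcal A$ meet all members of $\mathcal B$, then $\langle f,Q^{\otimes R}f'\rangle=0$ and the theorem applies. ∎

Fix a stable matching $M$ of the constructed instance. Call a node *$s$-free* if it is not matched by an edge of level at most $s$. Let $\alpha_s(\omega)$ and $\beta_s(\omega)$ be the fractions of the men and of the women of cloud $\omega$ that are $s$-free. Then $|M|=(1-\mathbb E\,\alpha_m)\,n$.

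**Remark 1.** An $s$-free man and an $s$-free woman do not conflict at scale $s$. Otherwise they would be joined by an edge of level at most $s$, and this edge would block $M$.

The next lemma says that, on average over the scales, the endpoint $v_s$ says little about whether a cloud has a surplus of $s$-free men.

**Lemma 8.** *For all functions $\varphi_1,\dots,\varphi_m:U\to[0,1]$,*
$$\sum_{s=1}^m\mathbb E\bigl[\varphi_s(v_s)(\alpha_s-\beta_s)\bigr]\le5\sqrt m .$$

*Proof.* Edges of level $0$ stay inside clouds, so $\alpha_0=\beta_0$. Hence $\alpha_s-\beta_s=\sum_{i=1}^s\Delta_i$, where $\Delta_i(\omega)$ is the fraction of women of cloud $\omega$ matched at level $i$, minus the corresponding fraction of men. Clearly $\sum_i|\Delta_i|\le2$ and $\sum_i\Delta_i^2\le2$.

An edge of level $i$ joins a man and a woman whose bundles have the same endpoint $v_i$. As all clouds have the same size,
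$$\mathbb E[\Delta_i\mid v_i]=0. \tag{2}$$

Let $T$ be the transition matrix on $U$ of two steps of the random walk. It is symmetric, and its eigenvalues lie in $[0,1]$. Put $\psi_s:=T^{4^s}\varphi_s$ and $X_s:=\varphi_s(v_s)-\psi_s(u)$. The sum in the lemma equals
$$
\mathbb E\Bigl[\sum_i\Delta_i\sum_{s\ge i}X_s\Bigr]+\sum_i\sum_{s\ge i}\mathbb E[\Delta_i\,\psi_s(u)] . \tag{3}
$$

Given $u$, the variables $X_s$ are independent, with mean $0$ and variance at most $1/4$. Doob's $L^2$ maximal inequality gives $\mathbb E\max_i(\sum_{s\ge i}X_s)^2\le m$. Since $\sum_i|\Delta_i|\le 2$, the first term of (3) is at most $2\sqrt m$.

For the second term, let $s\ge i$ and $\nu:=2\cdot4^{s-i}$. With inner products taken under the uniform distribution on $U$,
$$
\mathbb E\bigl(\psi_s(u)-\psi_s(v_i)\bigr)^2=2\bigl\langle\varphi_s,\,T^{2\cdot4^s}(I-T^{4^i})\varphi_s\bigr\rangle\le2\max_{0\le y\le1}y^\nu(1-y)\le\frac2\nu=4^{i-s}.
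$$
By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E[\Delta_i\psi_s(u)]=\mathbb E\bigl[\Delta_i\,(\psi_s(u)-\psi_s(v_i))\bigr]\le2^{i-s}\sqrt{\mathbb E\Delta_i^2}.$$
So the second term of (3) is at most $2\sum_i\sqrt{\mathbb E\Delta_i^2}\le2\sqrt{2m}$. Finally, $2+2\sqrt2<5$. ∎

**Lemma 9.** *Let $\delta$ and $t$ be as in Lemma 7. If the game has value at most $\eta$, then*
$$\mathbb E\,\alpha_m\le2\delta+\frac5{\sqrt m}+\frac tm+m^2t^2\eta .$$

*Proof.* Call a pair $(s,v)$ with $v\in U$ *occupied* if some bundle $\omega'$ has $v_s(\omega')=v$ and $\beta_s(\omega')\ge\delta$. For each occupied pair fix such a bundle. Let $\mathcal B_{s,v}$ be the family of signatures of its $s$-free women, mapped by $\pi_{\omega',s}$. Then $\mu_q(\mathcal B_{s,v})\ge\delta$.

Put $\Lambda_s(v):=J_q(\mathcal B_{s,v})$ for occupied pairs, and $\Lambda_s(v):=\varnothing$ for the others. For a bundle $\omega$, put
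$$K_s(\omega):=\pi_{\omega,s}^{-1}\bigl(\Lambda_s(v_s)\bigr).$$

*The sets $K_s$ are usually disjoint.* Fix $s\ne s'$, and label the game at random as follows. Each vertex of $U$ takes a random walk of $2\cdot4^{s'}$ edges, picks a uniform element of the set $\Lambda_{s'}$ at its endpoint, and pulls this label back along the walk. Each vertex of $V$ does the same with a walk of $2\cdot4^s-1$ edges and the sets $\Lambda_s$. The vertices act independently, and use an arbitrary label when the set is empty.

Let $e=(u,v)$ be a uniform edge. Consider the walk formed by $e$ followed by the walk of $v$, together with the walk of $u$. These two are distributed as the walks of scales $s$ and $s'$ in a random bundle. Whenever the resulting sets $K_s$ and $K_{s'}$ meet, $e$ is satisfied with conditional probability at least $1/t^2$. Therefore $\Pr[K_s\cap K_{s'}\ne\varnothing]\le t^2\eta$. It follows that $K_1,\dots,K_m$ are pairwise disjoint with probability at least $1-m^2t^2\eta$.

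*Occupied scales.* Let $Y(\omega)$ be the number of scales $s$ for which $(s,v_s)$ is occupied. Suppose that $\alpha_m(\omega)\ge\delta$, and let $\mathcal A$ be the family of signatures of the unmatched men of cloud $\omega$. Then $\mu_p(\mathcal A)\ge\delta$.

If $(s,v_s)$ is occupied, Remark 1 shows that every member of $\pi_{\omega,s}(\mathcal A)$ meets every member of $\mathcal B_{s,v_s}$. By Lemma 7, $K_s(\omega)$ meets $J_p(\mathcal A)$. If the sets $K_s(\omega)$ are pairwise disjoint, this gives $Y(\omega)\le t$. Since $Y\le m$ always holds, we obtain
$$\mathbb E[\alpha_mY]\le\delta m+t+m^3t^2\eta. \tag{4}$$

*Unoccupied scales.* Let $\varphi_s(v)=0$ if $(s,v)$ is occupied, and $\varphi_s(v)=1$ otherwise. If $\varphi_s(v_s)=1$, then $\beta_s(\omega)<\delta$, and so $\alpha_m\le\alpha_s\le\alpha_s-\beta_s+\delta$. Summing over these scales and applying Lemma 8 gives
$$\mathbb E[\alpha_m(m-Y)]\le5\sqrt m+\delta m. \tag{5}$$
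Adding (4) and (5) and dividing by $m$ proves the lemma. ∎

*Proof of Lemma 5.* Put $\delta=\varepsilon/8$ and take $t$ from Lemma 7. Choose $m$ with $5/\sqrt m+t/m\le\varepsilon/2$. Then choose $\eta$ with $m^2t^2\eta\le\varepsilon/4$ and $6\cdot4^m\eta\le\varepsilon$, and take $R$ from the UGC. By Lemma 6, a game of value at least $1-\eta$ yields $|\mathsf{OPT}|\le(\theta+\varepsilon)n$. By Lemma 9, a game of value at most $\eta$ yields $|\mathsf{OPT}|\ge(1-\varepsilon)n$. ∎
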